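\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\ensuremath{(\mathcal A^+)}}
\newcommand{\cB}{\ensuremath{(\mathcal B^+)}}
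\newcommand{\cC}{\ensuremath{(\mathcal C)}}
\newcommand{\cD}{\ensuremath{(\mathcal D)}}
\newcommand{\cN}{\ensuremath{(\mathcal N)}}
\newcommand{\cU}{\ensuremath{(\mathcal U)}}

\begin{document}

\title{Likelihood Ratio Analysis Beyond the Skorokhod Topologies (with
Application to Poissonian Change-Points of Arbitrary Shape)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amiri and Dachian recently carried the Ibragimov--Khasminskii method over to
the Skorokhod $M_1$ topology, for a scalar parameter. We obtain the
statistical conclusions of their theorem under weaker hypotheses, which allow
the likelihood ratios to have spikes and so to converge in no Skorokhod
topology, and for a parameter of any dimension observed through independent
channels. The maximum likelihood estimator then converges, with all its
moments, to the maximizer of a decorated limiting likelihood ratio. We apply
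this to Poisson processes whose intensities undergo fast transitions of
arbitrary bounded shape. The limiting distribution depends on each shape
through a single number, its overshoot. With one transition it is always that
of the pure change-point model, even when $M_1$ convergence fails. With more
transitions than parameters it can be different, although the two models are
asymptotically indistinguishable in total variation. We give an explicit
necessary and sufficient condition for the estimator to behave as in the pure
model.
\end{abstract}

\section{Introduction}

In the likelihood ratio analysis method of \citet{IH81}, estimators of a
parameter $\theta\in\Theta\subset\RR^d$ are studied through the normalized
likelihood ratio
\[
Z_n(u)=\frac{L_n(\theta+\varphi_nu)}{L_n(\theta)},\qquad
u\in\UU_n=\varphi_n^{-1}(\Theta-\theta),
\]
where $L_n$ is the likelihood and $\varphi_n\to0$. Bayesian estimators are
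integral functionals of $Z_n$, and they ignore what happens on sets of small
measure. The maximum likelihood estimator (MLE) $\hat\theta_n$ does not, and
its study is usually based on the weak convergence of $Z_n$ in a function
space.

The classical choices are the uniform topology and, for $d=1$, the Skorokhod
topology $J_1$; see \citet{IH81}, and \citet{Kut98} for Poisson processes.
\citet{AD26} added the topology $M_1$, again for $d=1$. Their Theorem~10
derives tail bounds and $M_1$ tightness from a polynomial bound on the $M_1$
modulus of continuity and an exponential bound on $\Ex_\theta Z_n^{1/2}(u)$.
The limiting distribution of the MLE and the convergence of its moments follow.
They applied this to the smooth change-point model of \citet{AD21}, in which a
Poisson intensity passes linearly from one level to another in a time
$o(1/n)$. Their Theorem~24 states that the MLE then behaves as if the change
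were instantaneous. Since then, \citet{SW26} have characterized $M_1$
tightness in terms of stopping times.

Two restrictions are inherent in the use of $M_1$, whichever tightness
criterion is applied. First, every steep transition must be asymptotically
monotone. If an intensity overshoots its new level before settling, as the
response of an underdamped system does, then each observed event produces a
narrow spike in $Z_n$, and $M_1$ convergence is false. Second, the parameter
must be scalar, which excludes problems such as locating a source from the
arrival times of its signal at several detectors.

Our main result, Theorem~\ref{T-main}, removes both restrictions. We consider
$K$ independent channels, of any nature, each depending on a smooth scalar
function of $\theta\in\RR^d$. The condition on the modulus of continuity is
replaced by a one-sided condition that tolerates spikes, and the heights of
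the spikes are recorded in the limit as \emph{decorations}. We show that the
MLE converges to the maximizer of the product of the decorated limits of the
channels. The tail bounds and the results on the MLE of \citet{AD26}
correspond to the case $K=d=1$ without decorations. We also give a criterion
for the required convergence in terms of total variation distances between
pairs of distributions of the model (Proposition~\ref{P-length}).

We then apply the method to $K$ Poisson processes, the $k$-th intensity passing
from a level $a_k$ to a level $b_k$ in an effective time $o(1/n)$
(Theorem~\ref{T-Poisson}). The transitions may oscillate, have unbounded
support and change shape with $n$. If $p_k$ is the limiting height of the
highest point of the $k$-th transition, we obtain, under a non-degeneracy
condition,
\[
n(\hat\theta_n-\theta)\Longrightarrow\eta_\rho,\qquad
\rho_k=\ln\frac{p_k}{\max\{a_k,b_k\}},
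\]
with convergence of all moments. Here $\eta_\rho$ is the maximizer of an
explicit random field, and $\eta_0$ corresponds to pure change-points. When
$K=d$, we always have $\eta_\rho=\eta_0$. In particular, Theorem~24 of
\citet{AD26} holds for every bounded shape of the transition. When $K>d$, this
is no longer so, and Theorem~\ref{T-univ} determines exactly for which $\rho$
we have $\eta_\rho=\eta_0$. For example, if the time of an upward change is
estimated from two detectors, the MLE has the pure change-point limiting
distribution if and only if $\rho_1=\rho_2$. Thus shortness of the transitions
does not by itself justify the pure change-point approximation.

Several ingredients come from earlier work. Limits carrying vertical segments
form the space $E$ of \citet[Chapter~15]{Whitt}, and are called decorated in
\citet{CKM}; a related mode of convergence was introduced in statistics by
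\citet{BSV}. Deducing the convergence of maximizers from that of hypographs is
a known device, see \citet{Pflug} and \citet{Knight}. \citet{CH04} used it for
the MLE of a vector parameter in regression models whose density has a fixed
jump, where no decorations occur. The field underlying $\eta_0$ appears in the
source localization problem of \citet{FKT}, whose theorems concern Bayesian
estimators. Finally, the change of measure in Lemma~\ref{L-density} is the one
used by \citet{DY14} for Pickands' constants.

Section~\ref{S-method} contains the general method. Section~\ref{S-tools} is
devoted to the decorated Poissonian field and its maximizer. The change-point
model is treated in Section~\ref{S-appl}, and Section~\ref{S-concl} discusses
what remains open.

\section{Extension of the likelihood ratio analysis method to decorated limits
and vector parameters}
\label{S-method}

\subsection{Channels and decorated functions}

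Let $\Theta\subset\RR^d$ be open and bounded, and let
$\tau_1,\dots,\tau_K:\Theta\to\RR$ be continuously differentiable functions
such that, for some $c_0>0$,
\begin{equation}\label{ident}
\max_k|\tau_k(\theta)-\tau_k(\theta')|\ge c_0|\theta-\theta'|,\qquad
\theta,\theta'\in\Theta.
\end{equation}
The gradients $m_k=\nabla\tau_k(\theta)$ then span $\RR^d$, so that $K\ge d$.
The observation consists of $K$ independent parts, called \emph{channels}, and
its likelihood is $L_n(\theta)=\prod_kL_{n,k}(\tau_k(\theta))$. Here $L_{n,k}$,
the likelihood of the $k$-th channel, is c\`adl\`ag on an interval containing
$\tau_k(\Theta)$. Any model with a scalar parameter and a c\`adl\`ag likelihood
is of this form, with $K=1$ and $\tau_1(\theta)=\theta$. By an MLE we mean any
measurable $\hat\theta_n\in\overline\Theta$ which is the limit of a sequence in
$\Theta$ along which $L_n$ tends to its supremum.

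We put
\[
Z_{n,k}(x)=\frac{L_{n,k}(\tau_k(\theta)+\varphi_nx)}{L_{n,k}(\tau_k(\theta))},
\qquad
x_{n,k}(u)=\frac{\tau_k(\theta+\varphi_nu)-\tau_k(\theta)}{\varphi_n},
\]
so that $Z_n(u)=\prod_kZ_{n,k}(x_{n,k}(u))$ on $\UU_n$. Each $Z_{n,k}$ is
extended to a non-negative c\`adl\`ag process on $\RR$, depending only on the
$k$-th channel. Suprema of $Z_n$ are taken within $\UU_n$, and we write
$\hat u_n=\varphi_n^{-1}(\hat\theta_n-\theta)$.

\begin{definition}
A \emph{decorated function} is a pair $(f^-,f^+)$ of functions on $\RR$ such
that $0\le f^-\le f^+<\infty$, $f^-$ is lower semicontinuous, $f^+$ is upper
semicontinuous and vanishes at $\pm\infty$, and the set $\{f^-<f^+\}$ is at
most countable.
\end{definition}

A non-negative c\`adl\`ag function $f$ vanishing at $\pm\infty$ has the
\emph{trivial decoration}
\[
f^-(x)=\min\{f(x-),f(x)\},\qquad f^+(x)=\max\{f(x-),f(x)\}.
\]
In general, $f^+(x)$ may exceed both one-sided limits. Random decorated
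functions are assumed jointly measurable in $(\omega,x)$. Probability spaces
are completed, so that the suprema and projections used below are measurable.

Let $\KK\subset\Theta$ be compact. The first two conditions are required for
all $n$, all $k$ and all $\theta\in\KK$.
\begin{itemize}
\item[\cA] There are $\gamma>0$ and a function $Q$ of at most polynomial growth
such that, for all integers $l$ and $j\ge1$,
\[
\Pb_\theta\Bigl(\sup_{[l,l+1]}Z_{n,k}^{1/2}>
j\max_{0\le i\le j}Z_{n,k}^{1/2}(l+i/j)+j^{-\gamma}\Bigr)\le Q(l)\,j^{-\gamma}.
\]
\item[\cB] There are $C_0>0$ and a non-decreasing function $G\ge0$, with
$G(x)/\ln x\to\infty$ as $x\to\infty$, such that
$\Ex_\theta Z_{n,k}^{1/2}(x)\le C_0e^{-G(|x|)}$ for all $x\in\RR$.
\end{itemize}
The next two conditions concern a sequence of true values $\theta_n\to\theta$
in $\KK$. In this context $Z_n$, $Z_{n,k}$, $x_{n,k}$ and $\hat u_n$ are
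centered at $\theta_n$, while $m_k=\nabla\tau_k(\theta)$.
\begin{itemize}
\item[\cC] For each $k$, there are a random decorated function $(Z_k^-,Z_k^+)$
and a countable dense set $\TT_k\subset\RR$ such that, under $\Pb_{\theta_n}$,
\[
\Bigl(\inf_IZ_{n,k},\ \sup_IZ_{n,k}\Bigr)\Longrightarrow
\Bigl(\inf_IZ_k^-,\ \sup_IZ_k^+\Bigr)
\]
jointly for any finite family of intervals $I=[s,t]$ with $s<t$ in $\TT_k$.
\item[\cD] $\Pb\bigl(Z_k^-(x)<Z_k^+(x)\bigr)=0$ for all $k$ and all $x\in\RR$.
\end{itemize}
We take the $K$ limits independent, and define the \emph{decorated limiting
likelihood ratio}
\[
Z^+(u)=\prod_{k=1}^KZ_k^+(\ip{m_k}{u}),\qquad u\in\RR^d.
\]
It is upper semicontinuous and vanishes at infinity, so it attains its maximum.

\subsection{The main theorem and the bounds on the tails}

We write $G_1(x)=G(\max\{x-1,0\})$.

\begin{theorem}\label{T-main}
Suppose that \cA{} and \cB{} hold.
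\begin{itemize}
\item[(i)] There are $\kappa,C>0$ such that, for all $n$, $A\ge0$ and
$\theta\in\KK$,
\[
\Pb_\theta\Bigl(\sup_{|u|>A}Z_n(u)>e^{-\kappa G_1(c_0A)}\Bigr)
\le Ce^{-\kappa G_1(c_0A)},
\]
and $\Pb_\theta(|\hat u_n|>A)$ satisfies the same bound.
\item[(ii)] Suppose moreover that \cC{} holds, that \cD{} holds if $K>d$, and
that $Z^+$ almost surely has a unique maximizer $\eta$. Then
\[
\bigl(\hat u_n,\ \sup Z_n\bigr)\Longrightarrow\bigl(\eta,\ Z^+(\eta)\bigr)
\quad\text{and}\quad
\Ex_{\theta_n}|\hat u_n|^p\to\Ex|\eta|^p\quad\text{for all }p>0.
\]
\item[(iii)] If, in (ii), the observations and the independent limits are
defined on one probability space on which \cC{} holds in probability, then
$\hat u_n\to\eta$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
Let us compare this with Theorem~10 of \citet{AD26}. Its condition
$(\mathcal B)$ is \cB{} with $C_0=1$ and $G$ linear. Its condition
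$(\mathcal A)$ reads
\[
\Pb_\theta\bigl(\Delta_h^{(M_1)}(Z_n^{1/2};[l,l+1])>h^\gamma\bigr)\le
Q(l)\,h^\gamma,\qquad h>0,
\]
where $\Delta_h^{(M_1)}(f;I)$ is the supremum, over $x\in I$ and
$x-h\le x'\le x\le x''\le x+h$, of the distance from $f(x)$ to the segment
between $f(x')$ and $f(x'')$. Since
\[
\sup_{[l,l+1]}f\le\max_{0\le i\le j}f(l+i/j)+\Delta^{(M_1)}_{1/j}(f;[l,l+1]),
\]
it implies \cA, even without the factor $j$ in front of the maximum.
Furthermore, $M_1$ convergence implies \cC{} with the trivial decoration,
because suprema and infima over intervals whose endpoints are continuity
points of the limit are $M_1$ continuous \citep[Section~2.1]{AD26}. So
Theorem~\ref{T-main} with $K=d=1$, together with Lemma~\ref{L-env} below,
contains the tail bounds and the general result on the MLE of that paper. Its
remaining assertion, $M_1$ tightness, can fail under our hypotheses
(Remark~\ref{R-fail}).
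\end{remark}

The tails are controlled by means of a random envelope.

\begin{lemma}\label{L-env}
Under \cA{} and \cB, there are $\beta\in(0,1/4]$, $C>0$ and random variables
$W_{n,k}$ such that, for all $n$, $k$, $\theta\in\KK$, $x\in\RR$ and $z>0$,
\[
Z_{n,k}^{1/2}(x)\le W_{n,k}\,e^{-\beta G_1(|x|)}
\qquad\text{and}\qquad
\Pb_\theta(W_{n,k}>z)\le Cz^{-\beta}.
\]
\end{lemma}

\begin{proof}
Decreasing $\gamma$ weakens \cA, so we assume $\gamma\le1$ and put
$\beta=\gamma/4$. Let $S_l=\sup_{[l,l+1]}Z_{n,k}^{1/2}$ and
$\Gamma_l=G(\dist(0,[l,l+1]))$. Given $z\ge1$, set
\[
R=ze^{\Gamma_l},\qquad j=\lceil R^{1/4}\rceil,\qquad y=ze^{-\beta\Gamma_l}.
\]
Then $j^{-\gamma}\le R^{-\beta}\le y$, $j(j+1)\le8R^{1/2}$ and
$e^{-\Gamma_l}/y\le R^{-3/4}$. By \cA, and by Markov's inequality at the $j+1$
points of the grid,
\[
\Pb_\theta(S_l>2y)\le Q(l)j^{-\gamma}+j(j+1)\frac{C_0e^{-\Gamma_l}}{y}
\le\bigl(Q(l)+8C_0\bigr)z^{-\beta}e^{-\beta\Gamma_l}.
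\]
The right-hand side is summable over $l\in\ZZ$. Hence
$W_{n,k}=\sup_le^{\beta\Gamma_l}S_l$ has the stated tail. The first inequality
holds because $\Gamma_l\ge G_1(|x|)$ for $x\in[l,l+1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}\,(i)]
Put $\Gamma=G_1(c_0A)$. If $u\in\UU_n$ and $|u|>A$, then
$|x_{n,k}(u)|\ge c_0A$ for some $k$ by \eqref{ident}, and so
$Z_n(u)\le e^{-2\beta\Gamma}\prod_kW_{n,k}^2$. Outside an event of probability
at most $KCe^{-\beta^2\Gamma/(2K)}$, all the $W_{n,k}$ are at most
$e^{\beta\Gamma/(2K)}$, and then $\sup_{|u|>A}Z_n(u)\le e^{-\beta\Gamma}$. This
gives the first bound with $\kappa=\beta^2/(2K)$. If $|\hat u_n|>A$, then
$\sup_{|u|>A}Z_n(u)\ge Z_n(0)=1$. This gives the second bound when $\Gamma>0$;
when $\Gamma=0$ it is trivial with $C\ge1$.
\end{proof}

\subsection{Passing to the limit in the MLE}

The convergence in \cC{} is not preserved by products: two spikes converging
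to the same point need not overlap for any $n$. What saves the argument is
that the channels having a spike at a given $u$ almost surely have linearly
independent gradients, so that all their peaks can be reached at once.

\begin{lemma}\label{L-trans}
Let $D_1,\dots,D_K$ be independent, jointly measurable, at most countable
random subsets of $\RR$, with $\Pb(x\in D_k)=0$ for all $x$ and $k$. Then
almost surely, for every $u\in\RR^d$, the family
$\bigl(m_k:\ip{m_k}{u}\in D_k\bigr)$ is linearly independent.
\end{lemma}

\begin{proof}
If the family is dependent for some $u$, it contains a vector $m_k$ and an
independent subfamily $(m_i)_{i\in S}$, with $k\notin S$, such that
$m_k=\sum_{i\in S}\beta_im_i$. Then $D_k$ meets the set
$\sum_{i\in S}\beta_iD_i$, understood as $\{0\}$ if $S$ is empty. This set is
at most countable and independent of $D_k$, so the event has probability zero
by Fubini's theorem. There are finitely many pairs $(k,S)$, and each
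determines the coefficients $\beta_i$.
\end{proof}

\begin{lemma}\label{L-prod}
Fix an outcome for which all the convergences in \cC{} hold as convergences of
real numbers, and for which the conclusion of Lemma~\ref{L-trans} holds with
$D_k=\{Z_k^-<Z_k^+\}$. Then, for every $u\in\RR^d$:
\begin{itemize}
\item[(a)] $\limsup_nZ_n(u_n)\le Z^+(u)$ whenever $u_n\to u$;
\item[(b)] $Z_n(u_n)\to Z^+(u)$ for some sequence $u_n\to u$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply \cC{} to intervals containing a point $x$ in their interior, and let
them shrink to $x$. By semicontinuity,
\begin{equation}\label{sandwich}
Z_k^-(x)\le\liminf_nZ_{n,k}(y_n)\le\limsup_nZ_{n,k}(y_n)\le Z_k^+(x)
\qquad\text{whenever }y_n\to x.
\end{equation}
On each of these intervals, $\lim_n\sup_IZ_{n,k}\ge Z_k^+(x)$. A diagonal
argument therefore gives a sequence $y_n\to x$ with
$Z_{n,k}(y_n)\to Z_k^+(x)$. Note also that every compact set is eventually
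contained in $\UU_n$, and that $x_{n,k}\to\ip{m_k}{\cdot}$ locally uniformly.
Thus (a) follows from \eqref{sandwich}.

For (b), extend $\{k:\ip{m_k}{u}\in D_k\}$ to a set $B$ such that
$(m_k)_{k\in B}$ is a basis of $\RR^d$, and let
$Mv=(\ip{m_k}{v})_{k\in B}$. For $k\in B$, choose $y_{n,k}\to\ip{m_k}{u}$ with
$Z_{n,k}(y_{n,k})\to Z_k^+(\ip{m_k}{u})$. The continuous maps
\[
v\longmapsto v+M^{-1}\bigl(y_{n,k}-x_{n,k}(v)\bigr)_{k\in B}
\]
converge to the constant $u$, uniformly on the closed unit ball centered at
$u$. By Brouwer's theorem, for large $n$ they have fixed points $u_n$, and
$u_n\to u$. For $k\in B$ we have $x_{n,k}(u_n)=y_{n,k}$. For $k\notin B$, the
two ends of \eqref{sandwich} coincide at $x=\ip{m_k}{u}$. So every factor of
$Z_n(u_n)$ converges to the corresponding factor of $Z^+(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}\,(ii) and (iii)]
We use the following form of the representation theorem
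\citep[Theorem~1.10.4 and Addendum~1.10.5]{VW}. If random elements $\xi_n$ of a
separable metric space, defined on spaces $\Omega_n$, converge in distribution
to $\xi_\infty$, then there are measure-preserving maps $\phi_n$ from a single
probability space to $\Omega_n$, $n\le\infty$, such that
$\xi_n\circ\phi_n\to\xi_\infty\circ\phi_\infty$ almost surely. We apply it, for
each channel, to the countable array of infima and suprema in \cC, and take
the product of the $K$ resulting spaces. So we may assume that \cC{} holds
almost surely. For (iii), the same is achieved by passing to subsequences.

Lemma~\ref{L-prod} then applies to almost every outcome: by
Lemma~\ref{L-trans} if $K>d$, and because $(m_k)$ is a basis if $K=d$. Choose
$u_n'\in\UU_n$ with $|u_n'-\hat u_n|\le1/n$ and $Z_n(u_n')\ge\sup Z_n-1/n$.
Along any subsequence on which $\hat u_n$ converges to some $v$,
\[
Z^+(v)\ge\limsup_n\bigl(\sup Z_n\bigr)\ge\liminf_n\bigl(\sup Z_n\bigr)
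\ge Z^+(\eta),
\]
by (a) and (b) respectively. Hence $v=\eta$, and $\sup Z_n\to Z^+(\eta)$ along
this subsequence. It follows that, for every $A$,
\[
\bigl(|\hat u_n-\eta|+|\sup Z_n-Z^+(\eta)|\bigr)\ind_{\{|\hat u_n|\le A\}}\to0
\quad\text{almost surely.}
\]
By (i), the sequence $(\hat u_n)$ is tight, which gives convergence in
probability. The bound in (i) decreases faster than any power of $A$, so
$|\hat u_n|^p$ is uniformly integrable and the moments converge.
\end{proof}

\subsection{A two-point criterion}

Conditions \cC{} and \cD{} can be checked without any modulus of continuity.
For a c\`adl\`ag process $Y$ and a compact interval $I$, let
\[
\mathcal L_I(Y)=\sup\sum_i\Ex|Y(x_i)-Y(x_{i-1})|,
\]
the supremum being over the subdivisions of $I$. If $Y$ is the likelihood
ratio of a family of equivalent measures, $\mathcal L_I(Y)$ is the length of
this family in the total variation norm. The next result says that a spike can
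appear only if some length is lost in the limit. The underlying idea is that
of the classical strict convergence of functions of bounded variation.

\begin{proposition}\label{P-length}
Assume \cA{} and \cB, fix $k$, and write $Y_n=Z_{n,k}$. Suppose that, under
$\Pb_{\theta_n}$, the finite-dimensional distributions of $Y_n$ converge to
those of a c\`adl\`ag process $Y$, and that for every $R$ and all large $n$,
\[
\Ex_{\theta_n}|Y_n(x)-Y_n(x')|\le C_R|x-x'|,\qquad x,x'\in[-R,R].
\]
Then every subsequence has a further subsequence along which this channel
satisfies \cC{} and \cD. If moreover
$\limsup_n\mathcal L_{[-R,R]}(Y_n)\le\mathcal L_{[-R,R]}(Y)$ for all integers
$R\ge1$, then they hold along the whole sequence, and the limit is the trivial
decoration of $Y$.
\end{proposition}

\begin{proof}
Let $\Var_I$ denote the total variation of a function on $I$. By
right-continuity and monotone convergence along dyadic subdivisions,
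$\Ex\Var_IY=\mathcal L_I(Y)$, and likewise for $Y_n$. Below, all intervals are
compact with rational endpoints. The variables $W_{n,k}$, $Y_n(q)$ for $q$
rational, $\inf_IY_n$, $\sup_IY_n$ and $\Var_IY_n$ are tight. Passing to a
subsequence and to an almost sure representation, we may assume that they
converge to $W$, $Y(q)$, $S^-(I)$, $S^+(I)$ and $V(I)$, where $Y$ now denotes a
copy of the limit process. The interval function $V$ is additive, and by
Fatou's lemma
\[
\Ex V(I)\le\liminf_n\mathcal L_I(Y_n)\le C_R|I|,\qquad I\subset[-R,R].
\]

Let $Z^\pm(x)$ and $v(x)$ be the monotone limits of $S^\pm(I)$ and $V(I)$ as
$I$ shrinks to $x$, with $x$ in its interior. The functions $Z^\pm$ have the
required semicontinuity, and $Z^+$ vanishes at infinity by Lemma~\ref{L-env}.
Moreover $0\le Z^+-Z^-\le v$, the sum of $v$ over the interior of $I$ is at
most $V(I)$, and $\Ex v(x)=0$ for every $x$. So $(Z^-,Z^+)$ is a random
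decorated function satisfying \cD.

We have $Z^+\le S^+(I)$ in the interior of $I$ by definition, and also at an
endpoint $q$, where $Z^-(q)=Y(q)=Z^+(q)$ almost surely. Conversely,
$Z^+(x)\ge S^+(I)$ at any cluster point $x$ of approximate maximizers of $Y_n$
on $I$. Thus $\sup_IZ^+=S^+(I)$, and similarly $\inf_IZ^-=S^-(I)$. This is \cC.

Finally, $V(I)\ge\Var_IY$ for every $I$. Under the additional hypothesis, the
two sides have the same finite expectation for $I=[-R,R]$. They are therefore
almost surely equal for these intervals and, by additivity, for all $I$. Hence
$v(x)=|Y(x)-Y(x-)|$ for all $x$. Letting $I=[s,t]$ shrink to $x$ in the
inequality $2S^+(I)-Y(s)-Y(t)\le V(I)$, we get $Z^+(x)\le\max\{Y(x-),Y(x)\}$.
The reverse inequality is clear, and $Z^-$ is treated in the same way. The
limit thus does not depend on the subsequence.
\end{proof}

\section{Some tools for the study of the decorated Poissonian likelihood ratio}
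\label{S-tools}

Fix vectors $m_1,\dots,m_K$ spanning $\RR^d$, levels $a_k,b_k>0$ with
$r_k=b_k-a_k\ne0$, and $\rho=(\rho_1,\dots,\rho_K)\in[0,\infty)^K$. Put
\[
\ell_k(s)=a_k\ \text{ for }s<0,\qquad
\ell_k(0)=e^{\rho_k}\max\{a_k,b_k\},\qquad
\ell_k(s)=b_k\ \text{ for }s>0.
\]
Let $\Pi_k$ be independent Poisson point processes on $\RR$ with intensities
$\ell_k$, and define
\begin{equation}\label{Zrho}
Z_k^\rho(x)=e^{r_kx}\prod_{s\in\Pi_k}\frac{\ell_k(s-x)}{\ell_k(s)},\qquad
Z^\rho(u)=\prod_{k=1}^KZ_k^\rho(\ip{m_k}{u}).
\end{equation}
The same processes $\Pi_k$ are used for all $\rho$. The process $Z_k^0$ is the
upper semicontinuous version of the pure change-point limit, denoted
$Z^\star_{a_k,b_k}$ in \citet{AD26}, and $Z_k^\rho$ is obtained by multiplying
it by $e^{\rho_k}$ at its jump points. By the law of large numbers,
$|x|^{-1}\ln Z_k^\rho(x)$ tends to $r_k-b_k\ln(b_k/a_k)<0$ at $+\infty$ and to
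$a_k\ln(b_k/a_k)-r_k<0$ at $-\infty$. So $Z^\rho$ almost surely decays
exponentially and attains its maximum.

It is convenient to orient all the jumps downwards. Let
\[
w_k=r_km_k,\qquad c=\sum_kw_k,\qquad J_k=|\ln(b_k/a_k)|,\qquad
\Lambda_k=r_k\Pi_k.
\]
Let $N_k$ be the left-continuous counting function of $\Lambda_k$, defined by
$N_k(0)=0$ and $N_k(y)-N_k(y')=\#(\Lambda_k\cap[y',y))$ for $y'<y$. With
$H(u)=\{k:\ip{w_k}{u}\in\Lambda_k\}$ and $\rho(S)=\sum_{k\in S}\rho_k$, we have
\begin{equation}\label{Yrho}
Y^\rho(u):=\ln Z^\rho(u)=\ip{c}{u}-\sum_kJ_kN_k(\ip{w_k}{u})+\rho(H(u)).
\end{equation}

We call $B\subset\{1,\dots,K\}$ a \emph{basis} if $(w_k)_{k\in B}$ is a basis
of $\RR^d$. We then write $c=\sum_{k\in B}\alpha_k^Bw_k$, and call $B$
\emph{positive} if all the $\alpha_k^B$ are positive. Throughout this section
we assume the following non-degeneracy condition.
\begin{itemize}
\item[\cN] The vector $c$ is not a linear combination of fewer than $d$ of the
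vectors $w_k$.
\end{itemize}
It implies that no $\alpha_k^B$ vanishes. It always holds if $K=d$, and it
means $c\ne0$ if $d=1$.

We shall use the multivariate Mecke formula \citep[Theorem~4.4]{LP}. For a
Poisson process $\Lambda$ with intensity measure $\mu$ and a measurable
$F\ge0$, it states that
\[
\Ex\sum F(\Lambda;y_1,\dots,y_p)=\int\Ex
F(\Lambda\cup\{y_1,\dots,y_p\};y_1,\dots,y_p)\,\mu^{\otimes p}(\mathrm dy),
\]
the sum being over $p$-tuples of distinct points of $\Lambda$. We apply it to
the disjoint union of the $\Lambda_k$, whose intensities are equivalent to the
Lebesgue measure.

\subsection{The maximizer and its density}

\begin{lemma}\label{L-unique}
Almost surely, $Z^\rho$ has a unique maximizer $\eta_\rho$, and $H(\eta_\rho)$
is a basis. The basis $H(\eta_0)$ is positive.
\end{lemma}

\begin{proof}
By Lemma~\ref{L-trans}, the family $(w_k)_{k\in H(u)}$ is independent for every
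$u$. Let $u$ be a maximizer. If $\#H(u)<d$, then \cN{} provides a vector $v$
orthogonal to this family with $\ip{c}{v}>0$. By \eqref{Yrho},
$Y^\rho(u+\varepsilon v)=Y^\rho(u)+\varepsilon\ip{c}{v}$ for small
$\varepsilon>0$, a contradiction. So $B=H(u)$ is a basis. Let $(e_k)_{k\in B}$
be the basis dual to $(w_k)_{k\in B}$. By left-continuity,
$Y^0(u-\varepsilon e_k)=Y^0(u)-\varepsilon\alpha_k^B$ for small
$\varepsilon>0$, so $B$ is positive when $\rho=0$.

The point $u$ is determined by the $d$ points $y_k=\ip{w_k}{u}\in\Lambda_k$,
$k\in B$, and $Y^\rho(u)-\sum_{k\in B}\alpha_k^By_k$ belongs to the countable
additive group generated by the numbers $J_k$ and $\rho_k$. Two distinct
maximizers would be determined by two different sets of $d$ points, and so
some point would belong to only one of these sets. Equating the two values, we
would find that a non-zero linear form in at most $2d$ distinct points of the
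processes takes its value in a fixed countable set. There are finitely many
possible forms, and for each of them this has probability zero by the Mecke
formula.
\end{proof}

\begin{lemma}\label{L-density}
Let $\Sigma=\int_{\RR^d}Z^0(u)\dd u$. Then $\Ex[Z^0(\eta_0)/\Sigma]<\infty$,
and $\eta_\rho$ has the density
\[
f_\rho(x)=\Ex\bigl[Z^0(\eta_\rho-x)/\Sigma\bigr],\qquad x\in\RR^d.
\]
\end{lemma}

\begin{proof}
Fix $u$ and shift each $\Pi_k$ by $\ip{m_k}{u}$. By the formula for Poisson
likelihoods, the law of the shifted processes has density $Z^0(u)$ with
respect to the original law. Almost surely, the shift turns $Z^\rho$ into
$Z^\rho(\cdot-u)/Z^0(-u)$. Hence it turns $\eta_\rho$ into $\eta_\rho+u$, and
$\Sigma$ into $\Sigma/Z^0(-u)$. For measurable $\phi\ge0$, we get
\[
\Ex\phi(\eta_\rho)=\int\Ex\Bigl[Z^0(u)\frac{\phi(\eta_\rho)}{\Sigma}\Bigr]\dd u
=\int\Ex\Bigl[\phi(\eta_\rho+u)\frac{Z^0(-u)}{\Sigma}\Bigr]\dd u
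=\int\phi(x)f_\rho(x)\dd x.
\]
Now let $M_u=\sup_{|v-u|\le1}Z^0(v)$. The same shift, applied to
$M_u/(Z^0(u)\Sigma)$, gives $\Ex[M_u/\Sigma]=\Ex[M_0Z^0(-u)/\Sigma]$. So
$\Ex[\int M_u\dd u/\Sigma]=\Ex M_0$, which is finite because Poisson variables
have all exponential moments. It remains to note that $\int M_u\dd u$ is at
least $Z^0(\eta_0)$ times the volume of the unit ball.
\end{proof}

\subsection{The influence of the decorations}

The following condition involves only finitely many inequalities between the
$\rho_k$.
\begin{itemize}
\item[\cU] $\rho(B)\ge\rho(B')$ for every positive basis $B$ and every basis
$B'$.
\end{itemize}

\begin{theorem}\label{T-univ}
Assume \cN.
\begin{itemize}
\item[(i)] We have $\eta_\rho=\eta_0$ almost surely if and only if \cU{} holds.
\item[(ii)] If any $d$ of the vectors $m_k$ are linearly independent, then
$\eta_\rho$ and $\eta_0$ have the same distribution if and only if \cU{} holds.
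\end{itemize}
\end{theorem}

\begin{proof}
Suppose that \cU{} holds. Every $H(u)$ is contained in a basis, and $H(\eta_0)$
is a positive basis. So
$Y^\rho(u)\le Y^0(\eta_0)+\rho(H(\eta_0))=Y^\rho(\eta_0)$ for all $u$, that is,
$\eta_\rho=\eta_0$.

Suppose now that $\rho(B)<\rho(B')$ for a positive basis $B$ and a basis $B'$.
We shall build configurations of points for which a maximizer of $Y^0$ does
not maximize $Y^\rho$. Let $(e_k)_{k\in B}$ be dual to $(w_k)_{k\in B}$, and
put $\alpha_k=\alpha_k^B$ and $h_k=J_k/\alpha_k$. The matrix
$(\ip{w_j}{e_i})_{i\in B,j\in B'}$ is invertible, so some bijection
$\sigma:B\to B'$ satisfies $\ip{w_{\sigma(i)}}{e_i}\ne0$ for all $i$. Hence
there are $i\in B$ and $j=\sigma(i)$ such that
\[
\rho_j>\rho_i\qquad\text{and}\qquad\ip{w_j}{e_i}\ne0.
\]
These two properties force $j\notin B$. Fix $\varepsilon>0$ with
$4\varepsilon<\min_{k\in B}h_k$ and $4\varepsilon\alpha_i<\rho_j-\rho_i$. Fix
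$R$ such that $\max_{k\le K}|\ip{w_k}{u}|<R$ whenever $|\ip{w_k}{u}|\le h_k$
for all $k\in B$.

\emph{Step 1: an event of positive probability.} We claim that, for some
$M>0$, the following event $E$ has positive probability: no $\Lambda_k$ meets
$[-R,R]$, and
\[
Y^0(u)\le M\quad\text{and}\quad Y^0(u)\le\max\{\ip{c}{u},-1\}
\qquad\text{for all }u\in\RR^d.
\]
Indeed, $Y^0$ is almost surely bounded above and tends to $-\infty$. So there
are $M$ and $R'$ such that, with positive probability, no $\Lambda_k$ meets
$[-R,R]$, $Y^0\le M$ everywhere, and $Y^0(u)\le-1$ for $|u|>R'$. Delete from
every $\Lambda_k$ its points in $[-R'\max_l|w_l|,0)$. This can only decrease
$Y^0$, and it makes $Y^0(u)\le\ip{c}{u}$ for $|u|\le R'$, so the new
configuration belongs to $E$. The law of the processes after deletion is their
original law conditioned on an event of positive probability. The claim
follows.

\emph{Step 2: prescribing the maximizer of $Y^0$.} Take a configuration in $E$
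and an integer $P>M/\min_kJ_k$. For each $k\in B$, add to $\Lambda_k$ one point
$z_k\in(\varepsilon,2\varepsilon)$ and $P$ distinct points of
$(h_k-\varepsilon,h_k)$. Let $v=\sum_{k\in B}z_ke_k$. For the new
configuration, $Y^0(v)=\sum_{k\in B}\alpha_kz_k>0$. Consider any $u$, with
coordinates $y_k=\ip{w_k}{u}$, $k\in B$. If $y_k>h_k$ for some $k\in B$, then
$Y^0(u)\le M-PJ_k<0$. Otherwise, since $\alpha_kh_k=J_k$,
\[
Y^0(u)\le\max\Bigl\{\sum_{k\in B}\bigl(\alpha_ky_k-J_k\ind_{\{y_k>z_k\}}\bigr),
\,-1\Bigr\}\le\sum_{k\in B}\alpha_kz_k.
\]
So $v$ maximizes $Y^0$.

\emph{Step 3: adding a higher spike.} Take
$t\in(h_i-4\varepsilon,h_i-3\varepsilon)$ if $\ip{w_j}{e_i}>0$, and
$t\in(-2\varepsilon,-\varepsilon)$ otherwise. The point $v'=v+te_i$ satisfies
\[
Y^0(v')-Y^0(v)=\alpha_it-J_i\ind_{\{t>0\}}\ge-4\varepsilon\alpha_i.
\]
Add the point $z=\ip{w_j}{v'}$ to $\Lambda_j$. Up to an additive constant, this
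subtracts $J_j\ind_{\{\ip{w_j}{u}>z\}}$ from $Y^0(u)$. By the choice of the
sign of $t$, we have $\ip{w_j}{v}<z$, so the indicator vanishes at both $v$ and
$v'$. Hence $v$ still maximizes $Y^0$, and the last display remains true. Now
$H(v)=B$ and $H(v')=(B\setminus\{i\})\cup\{j\}$, so that
\[
Y^\rho(v')-Y^\rho(v)\ge\rho_j-\rho_i-4\varepsilon\alpha_i>0.
\]

The admissible positions of all the added points form a non-empty open set,
which does not depend on the configuration in $E$. By the Mecke formula, a null
event remains null after the addition of points at Lebesgue almost any
positions. Therefore the event that some maximizer of $Y^0$ does not maximize
$Y^\rho$ is not null. This proves (i).

For (ii), we suppose that $\eta_\rho$ and $\eta_0$ have the same distribution,
and show that they are almost surely equal. For a basis $B$, put
\[
\pi_B^\rho=\Ex\bigl[\ind_{\{H(\eta_\rho)=B\}}Z^0(\eta_\rho)/\Sigma\bigr].
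\]
The hyperplanes $\ip{w_k}{x}=0$ divide $\RR^d$ into open cones. On such a cone,
let $\chi_k=1$ if $\ip{w_k}{x}>0$, and $\chi_k=e^{-J_k}$ otherwise. By
\eqref{Yrho}, Lemma~\ref{L-density} and dominated convergence,
\begin{equation}\label{cone}
f_\rho(x)\to\sum_B\pi_B^\rho\prod_{k\in B}\chi_k
\qquad\text{as $x\to0$ within the cone.}
\end{equation}
As $f_\rho=f_0$ almost everywhere, this limit is the same for $\rho$ and for
$0$, on every cone.

Let $S$ be a set of $d-1$ indices. By \cN, there is a vector $e_S$ orthogonal
to $(w_k)_{k\in S}$ with $\ip{c}{e_S}=1$. By assumption, $\ip{w_j}{e_S}\ne0$
for $j\notin S$. On the $2^{d-1}$ cones whose closure contains $e_S$, the
$\chi_k$ with $k\in S$ take all the combinations of their two values, while
each $\chi_j$ with $j\notin S$ keeps a fixed value $\chi_j^S\le1$. The limit in
\eqref{cone} is affine in each $\chi_k$, so its values on these cones determine
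the coefficient of $\prod_{k\in S}\chi_k$. Hence
\[
\sum_{j\notin S}\pi^0_{S\cup\{j\}}\chi_j^S
=\sum_{j\notin S}\pi^\rho_{S\cup\{j\}}\chi_j^S.
\]
If $\pi^0_{S\cup\{j\}}>0$, then $B=S\cup\{j\}$ is positive by
Lemma~\ref{L-unique}, and $1=\ip{c}{e_S}=\alpha_j^B\ip{w_j}{e_S}$ shows that
$\chi_j^S=1$. Consequently
$\sum_{j\notin S}\pi^0_{S\cup\{j\}}\le\sum_{j\notin S}\pi^\rho_{S\cup\{j\}}$.
Summing over $S$ counts each basis $d$ times, and yields
\[
\Ex\bigl[Z^0(\eta_0)/\Sigma\bigr]\le\Ex\bigl[Z^0(\eta_\rho)/\Sigma\bigr].
\]
The left-hand side is finite, and $\eta_0$ is the unique maximizer of $Z^0$. So
$\eta_\rho=\eta_0$ almost surely, and (ii) follows from (i).
\end{proof}

\section{Application to Poissonian change-points of arbitrary shape}
\label{S-appl}

Let $\tau_k:\Theta\to(0,T)$ be as in Section~\ref{S-method}. We observe $K$
independent Poisson processes on $[0,T]$, with intensities
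\[
n\bigl(\psi_k(t)+g_{n,k}(t-\tau_k(\theta))\bigr),\qquad k=1,\dots,K.
\]
Equivalently, we observe $n$ independent copies of the processes without the
factor $n$. The functions $\psi_k$ are continuous, and the \emph{profiles}
$g_{n,k}:\RR\to\RR$ are left-continuous with right limits. All of them are
known, and we suppose that
\begin{equation}\label{bounds}
0<\lambda_*\le\psi_k(s)+g_{n,k}(t)\le\lambda^*<\infty
\qquad\text{for all }n,\ k,\ s\in[0,T],\ t\in\RR.
\end{equation}
The \emph{pure model} is the one with the profiles
$g_k^\circ=r_k\ind_{(0,\infty)}$, where $r_k\ne0$. We measure the duration of
the transitions by their \emph{effective width}
\[
\delta_n=\int_0^\infty\max_k\,\sup_{|t|\ge s}|g_{n,k}(t)-g_k^\circ(t)|\dd s.
\]

The model of \citet{AD26} is the case $K=d=1$, $\tau_1(\theta)=\theta$, with a
linear transition of height $r$ and length $\delta$; its effective width is
$|r|\delta/2$. The transitions $r(t/\delta)^\nu$, $0<t<\delta$, proposed in the
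conclusion of that paper, have effective width $|r|\delta\nu/(1+\nu)$. The
oscillating profile $r(1-e^{-t/\delta}\cos(\omega t/\delta))\ind_{\{t>0\}}$,
with $r>0$, has effective width at most $r\delta$. For an example with $d=2$,
let $\tau_k(\theta)$ be proportional to the distance from $\theta$ to the
$k$-th detector, the detectors lying outside $\overline\Theta$ and not all on a
line. The differences $\tau_k^2-\tau_1^2$ are then affine functions that
determine $\theta$, so \eqref{ident} holds.

Let $\bar g_{n,k}=\sup_tg_{n,k}(t)$. These numbers are bounded, so they always
converge along subsequences. When $\bar g_{n,k}\to\bar g_k$, we use the
notation of Section~\ref{S-tools} with
\[
m_k=\nabla\tau_k(\theta),\qquad a_k=\psi_k(\tau_k(\theta)),\qquad
b_k=a_k+r_k,\qquad\rho_k=\ln\frac{a_k+\bar g_k}{\max\{a_k,b_k\}}.
\]
Finally, $\hat\theta_n^\circ$ denotes the MLE of the pure model, computed from
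the actual observations.

\begin{theorem}\label{T-Poisson}
Suppose that $n\delta_n\to0$ and that $\bar g_{n,k}\to\bar g_k$ for every $k$.
Let $\KK\subset\Theta$ be a compact set at every point of which \cN{} holds.
\begin{itemize}
\item[(i)] Uniformly in $\theta\in\KK$, the MLE is consistent,
\[
n(\hat\theta_n-\theta)\Longrightarrow\eta_\rho,\qquad\text{and}\qquad
n^p\,\Ex_\theta|\hat\theta_n-\theta|^p\to\Ex|\eta_\rho|^p
\quad\text{for all }p>0.
\]
\item[(ii)] Let $\theta\in\KK$. Then $n(\hat\theta_n-\hat\theta_n^\circ)\to0$
in probability if and only if \cU{} holds. If any $d$ of the $m_k$ are linearly
independent, \cU{} is also necessary and sufficient for the MLE to have the
same limiting distribution as in the pure model.
\item[(iii)] If $K=d$, then (i) holds with $\eta_0$ in place of $\eta_\rho$,
for every compact $\KK\subset\Theta$, whether or not the $\bar g_{n,k}$
converge.
\end{itemize}
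\end{theorem}

Before the proof, let us make \cU{} explicit in some simple cases. It holds
whenever all the $\rho_k$ are equal, for instance for monotone transitions, in
any directions. Next, let $d=1$, $K=2$ and $\tau_1(\theta)=\tau_2(\theta)=\theta$.
If $r_1,r_2>0$, then \cU{} means $\rho_1=\rho_2$. If $r_1>-r_2>0$, it means
$\rho_1\ge\rho_2$. Finally, let $d=2$ and $K=3$, and suppose that the
directions of $w_1,c,w_2,w_3$ follow each other strictly in this order within
an open half-plane. The positive bases are $\{1,2\}$ and $\{1,3\}$, and \cU{}
means $\rho_1\ge\rho_2=\rho_3$.

We prove the theorem by checking the conditions of Theorem~\ref{T-main} with
$\varphi_n=1/n$. Put $\varepsilon_n=n\delta_n$; discarding finitely many $n$,
we assume $\varepsilon_n\le1$. Then $g_{n,k}-g_k^\circ$ vanishes at
$\pm\infty$, so the pure model also satisfies \eqref{bounds}, and
$\rho_k\ge0$. The function
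\[
\Phi_n(y)=\max_k\,\sup_{|t|\ge y/n}|g_{n,k}(t)-g_k^\circ(t)|,\qquad y\ge0,
\]
is non-increasing, is bounded by $\lambda^*$, and has integral
$\varepsilon_n$. In particular, $\Phi_n(y)\le\varepsilon_n/y$.

Fix a channel $k$, and rescale time by $s=n(t-\tau_k(\theta))$. Let
\[
\II_n=\bigl[-n\tau_k(\theta),\,n(T-\tau_k(\theta))\bigr),\qquad
\mu_n(x,s)=\psi_k\bigl(\tau_k(\theta)+s/n\bigr)+g_{n,k}\bigl((s-x)/n\bigr).
\]
The rescaled events form a Poisson process $\Pi_{n,k}$ on $\II_n$ with
intensity $\mu_n(0,\cdot)$, and
\begin{equation}\label{Znk}
Z_{n,k}(x)=\exp\Bigl\{\int_{\II_n}\bigl(\mu_n(0,s)-\mu_n(x,s)\bigr)\dd s\Bigr\}
\prod_{s\in\Pi_{n,k}}\frac{\mu_n(x,s)}{\mu_n(0,s)},\qquad x\in\II_n.
\end{equation}
We extend $Z_{n,k}$ by zero outside $\II_n$. All the estimates below rest on
the inequality
\begin{equation}\label{step}
\bigl|\mu_n(x,s)-\mu_n(x',s)-r_k(\ind_{\{s>x\}}-\ind_{\{s>x'\}})\bigr|
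\le\Phi_n(|s-x|)+\Phi_n(|s-x'|).
\end{equation}

\begin{lemma}\label{L-AB}
Conditions \cA{} and \cB{} hold, with $\gamma=1$, $Q$ constant and $G$ linear.
\end{lemma}

\begin{proof}
Let $x\in\II_n$. By \eqref{step}, for $s$ strictly between $0$ and $x$,
\[
\bigl(\mu_n(x,s)-\mu_n(0,s)\bigr)^2\ge
r_k^2-2|r_k|\bigl(\Phi_n(|s|)+\Phi_n(|s-x|)\bigr).
\]
The exponential formula for Poisson processes and \eqref{bounds} then give
\[
\Ex_\theta Z_{n,k}^{1/2}(x)
=\exp\Bigl\{-\frac12\int_{\II_n}\Bigl(\sqrt{\mu_n(x,s)}-\sqrt{\mu_n(0,s)}
\Bigr)^2\dd s\Bigr\}
\le\exp\Bigl\{-\frac{r_k^2|x|-8|r_k|}{8\lambda^*}\Bigr\},
\]
which is \cB.

For \cA, we may assume that $I=[l,l+1]$ meets $\II_n$. As $0\in\II_n$, the
endpoint $x'$ of $I$ nearest to $0$ belongs to $\II_n$. For $x\in I$,
\eqref{step} gives $|\mu_n(x,s)-\mu_n(x',s)|\le\zeta(s)$, where
\[
\zeta(s)=|r_k|\ind_I(s)+2\Phi_n(\dist(s,I)),\qquad
\zeta\le3\lambda^*,\qquad\int_\RR\zeta\le3\lambda^*+4.
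\]
By \eqref{Znk}, we have $\sup_IZ_{n,k}\le\Xi\,Z_{n,k}(x')$ with
\[
\Xi=\exp\Bigl\{\int_\RR\zeta+\frac1{\lambda_*}\sum_{s\in\Pi_{n,k}}\zeta(s)\Bigr\},
\qquad
\Ex_\theta\Xi\le\exp\Bigl\{\int_\RR\zeta+\lambda^*\int_\RR
\bigl(e^{\zeta/\lambda_*}-1\bigr)\Bigr\}\le C,
\]
where $C$ depends only on $\lambda_*$ and $\lambda^*$. The probability in \cA{}
is thus at most $\Pb_\theta(\Xi>j^2)\le C/j^2$.
\end{proof}

Now let $\theta_n\to\theta$ in $\KK$, and center $\II_n$, $\mu_n$ and
$\Pi_{n,k}$ at $\theta_n$. We construct all the processes on one probability
space. For each $k$, take an independent Poisson process of unit intensity on
$\RR\times(0,\infty)$. Let $\Pi_{n,k}$ and $\Pi_k$ consist of the abscissae of
its points lying under the graphs of $\mu_n(0,\cdot)$ and $\ell_k$
respectively.

\begin{lemma}\label{L-C}
Suppose in addition that $\inf_tg_{n,k}(t)\to\underline g_k$ for every $k$.
Then \cC{} holds in probability, with $\TT_k=\mathbb Q$ and $Z_k^+=Z_k^\rho$,
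and \cD{} holds.
\end{lemma}

\begin{proof}
Define $Z_k^-$ as in \eqref{Zrho}, with $\ell_k(0)$ replaced by
$a_k+\underline g_k\le\min\{a_k,b_k\}$. Then $(Z_k^-,Z_k^\rho)$ is a random
decorated function and $\{Z_k^-<Z_k^\rho\}=\Pi_k$, which gives \cD.

Fix $R>0$, and let $n$ be so large that $[-2R,2R]\subset\II_n$. We examine
\eqref{Znk} for $|x|\le R$. By \eqref{step}, the integral differs from $r_kx$
by at most $4\varepsilon_n$. If $|s|>2R$, then $s$ and $s-x$ have the same sign
and $|s-x|\ge|s|/2$. So the contribution of all such points to $\ln Z_{n,k}(x)$
is bounded in absolute value by
$2\lambda_*^{-1}\sum_{s\in\Pi_{n,k}}\Phi_n(|s|/2)$, whose expectation is at
most $8\varepsilon_n\lambda^*/\lambda_*$. Finally, $\mu_n(0,s)\to\ell_k(s)$
boundedly for $s\ne0$, so $\Pi_{n,k}$ and $\Pi_k$ coincide on $[-2R,2R]$ with
probability tending to one. Altogether,
\begin{equation}\label{expansion}
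\sup_{|x|\le R}\Bigl|\ln Z_{n,k}(x)-r_kx-
\sum_{s\in\Pi_k\cap[-2R,2R]}\ln\frac{\mu_n(x,s)}{\ell_k(s)}\Bigr|\to0
\quad\text{in probability.}
\end{equation}

For fixed $s$ and $h>0$, we have $\mu_n(x,s)\to\ell_k(s-x)$ uniformly on
$\{|x-s|\ge h\}$, because $\Phi_n(h)\to0$. Comparing with the values at
$t=\pm h/n$, we see that the supremum and the infimum of $g_{n,k}$ on
$[-h/n,h/n]$ are within $2\Phi_n(h)$ of those on $\RR$. Therefore
\[
\sup_{|x-s|\le h}\mu_n(x,s)\to a_k+\bar g_k=\ell_k(0),\qquad
\inf_{|x-s|\le h}\mu_n(x,s)\to a_k+\underline g_k.
\]
Almost surely, the sum in \eqref{expansion} involves finitely many distinct
irrational points. Given an interval $I\subset[-R,R]$ with rational endpoints,
split it into the $h$-neighborhoods of the points it contains and the
remainder, with $h$ small. On each neighborhood all the terms of the sum but
one converge uniformly, and on the remainder all of them do. Letting
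$n\to\infty$ and then $h\to0$, we obtain $\sup_IZ_{n,k}\to\sup_IZ_k^\rho$ and
$\inf_IZ_{n,k}\to\inf_IZ_k^-$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-Poisson}]
Let $\theta_n\to\theta$ in $\KK$. Every subsequence has a further subsequence
to which Lemma~\ref{L-C} applies. Along it, Lemmas~\ref{L-AB}
and~\ref{L-unique} provide the other hypotheses of Theorem~\ref{T-main}. The
limit does not depend on the subsequence, so, on the common probability space,
\begin{equation}\label{final}
n(\hat\theta_n-\theta_n)\to\eta_\rho\quad\text{in probability,}
\end{equation}
and all the moments converge. Recall that if real functions $F_n,F$ on a
compact set satisfy $F_n(\theta_n)\to F(\theta)$ whenever $\theta_n\to\theta$,
then $F$ is continuous and $F_n\to F$ uniformly. Applying this to
$F_n(\theta)=\Ex_\theta\phi(n(\hat\theta_n-\theta))$, with $\phi$ bounded and
continuous or $\phi=|\cdot|^p$, we get (i).

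For (ii), take $\theta_n=\theta$, and construct the observations of the pure
model from the same planar Poisson processes. By \eqref{final} applied to that
model, its normalized MLE tends to $\eta_0$ in probability. The two sets of
observations coincide outside an event of probability at most
$2K\varepsilon_n$. Hence
\[
\bigl(n(\hat\theta_n-\theta),\ n(\hat\theta_n^\circ-\theta)\bigr)
\to(\eta_\rho,\eta_0)\quad\text{in probability,}
\]
and (ii) follows from Theorem~\ref{T-univ}.

If $K=d$, then \cN{} holds everywhere, and so does \cU, since there is only one
basis. Thus $\eta_\rho=\eta_0$ for every $\rho$. Extracting subsequences along
which the $\bar g_{n,k}$ converge, we obtain \eqref{final} with the limit
$\eta_0$, and (iii) follows.
\end{proof}

\begin{remark}\label{R-fail}
Even for $K=d=1$, Theorem~\ref{T-Poisson} cannot be obtained from $M_1$
convergence. Let $\tau_1(\theta)=\theta$ and $\rho_1>0$. By \eqref{expansion},
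the finite-dimensional distributions of $Z_n$ converge to those of $Z^0$.
However, Theorem~\ref{T-main}\,(ii) gives
$\sup Z_n\Longrightarrow e^{\rho_1}\sup Z^0$. The supremum is continuous in
each of the four Skorokhod topologies on the space of c\`adl\`ag functions
vanishing at $\pm\infty$, so $Z_n$ converges in none of them. This also shows
that an overshoot, although it leaves the limit of the MLE unchanged here,
shifts that of the test statistic $\ln\sup Z_n$ by $\rho_1$.
\end{remark}

\section{Conclusion and discussion}
\label{S-concl}

The analysis of the MLE does not require the likelihood ratio to converge in a
Skorokhod topology. It is enough to bound its spikes and to keep track of
their heights. In this form, the method passes from scalar channels to vector
parameters.

In the Poissonian model, the coupling used for Theorem~\ref{T-Poisson}\,(ii)
shows that the observations are within total variation distance $2Kn\delta_n$
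of those of the pure model, uniformly in $\theta$. Any given sequence of
statistics therefore has the same limiting distribution in both models. The
MLE escapes this argument because its definition depends on the model, through
values of the intensity taken on a negligible set. When \cU{} fails, these
values change the estimator at the first order, however fast the transitions
are.

Some questions remain open. We have proved the necessity of \cU{} for equality
of the limiting distributions only when any $d$ of the gradients are linearly
independent; without this assumption, we have proved its necessity only for the
asymptotic equivalence of the two estimators. When \cN{} fails, the bound of
Theorem~\ref{T-main}\,(i) still holds, but the limiting field may have several
maximizers, and we do not identify a limiting distribution. It would also be
natural to allow overshoots growing with $n$, and a continuum of channels, as
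in the estimation of the boundary of an image.

\end{document}
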